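# How Much Can Interacting Contour Samplers Gain from Sharing Their Weights?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible speed-up of a flat-histogram sampler whose $P$ chains share one weight vector, as they do in interacting contour stochastic gradient Langevin dynamics (ICSGLD). We grant the chains exact samples, allow any update rule, and count the updates needed to learn the masses of $m$ energy bins whose logarithms span a range of order $L$. For wide ranges, $\exp(L^{\gamma})$ chains beat the best single-chain scheme by a factor that tends to exactly $1/(1-\gamma)$. Halving the number of updates thus takes about $e^{\sqrt L}$ chains. If the log-masses have smoothness $s$, one chain needs $\Theta(L^{1/s}\log L)$ updates and many chains need $\Theta(1+(L/\log P)^{1/(2s)})$. Up to logarithms, the gain is then at most quadratic, and this is attained.

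## 1 Introduction

Flat-histogram methods (Wang & Landau, 2001) cross energy barriers by learning weights under which all energy levels are equally likely. Contour stochastic gradient Langevin dynamics (CSGLD) (Deng et al., 2020) brings this idea to large data sets. Its interacting version, ICSGLD (Deng et al., 2022), runs $P$ chains under a common weight vector, which is updated from their pooled energy indices. For a fixed target, pooling divides the asymptotic variance of the weights by $P$.

That guarantee concerns fluctuations around an equilibrium that has already been located. The problems that motivate ICSGLD have a wide energy range, and locating the equilibrium is then a separate task. In the CIFAR100 experiments of Deng et al. (2022), the Boltzmann factor alone varies by more than $\exp(10^8)$ over 200 bins. There is also evidence that parallelism saturates. Gross et al. (2018) ran a shared-weight multicanonical method with tens of thousands of walkers, and the number of weight updates appeared to level off.

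We show that such saturation is forced by the sharing of weights, whatever the update rule. The contributions are as follows.

- For arbitrary bin masses with a wide range, we find the minimax number of updates up to absolute constants, for every $P$ and every accuracy. For very wide ranges we also find the leading constant.
- For smooth log-masses, we show that the speed-up is linear up to $P\approx L^{1/(2s)}$ and polylogarithmic afterwards. The bounds match up to constants for small and for large $P$.
- The lower bounds persist for smooth dissipative energies, for arbitrary weight functions of the energy, and when chains report exact energies. With private weights, polynomially many chains finish in one round.

## 2 Preliminaries

### 2.1 Interacting contour stochastic gradient Langevin dynamics

Let $\pi\propto e^{-U/\tau}$. Thresholds $-\infty=u_0<u_1<\dots<u_m=\infty$, with $m\ge2$, define bins $\mathcal X_i=\{u_{i-1}<U\le u_i\}$ of mass $\theta_\infty(i)=\pi(\mathcal X_i)>0$. Each chain of ICSGLD targets $\pi/\Psi_\theta^\zeta(U)$, where $\Psi_\theta$ interpolates a probability vector $\theta$. The chains report their bin indices $J^{(1)},\dots,J^{(P)}$, and a central node sets

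$$\theta_{k+1}(i)=\theta_k(i)+\frac{\omega_{k+1}}P\sum_{p=1}^P\theta_k(J^{(p)})\big(1_{i=J^{(p)}}-\theta_k(i)\big).\tag{1}$$

The intended limit is $\theta_\star\propto\theta_\infty^{1/\zeta}$.

### 2.2 Energy profiles

Call $f(i)=\log(\theta_\infty(i)/\theta_\infty(1))$ the *profile*, and write $w=\zeta\log\theta$. With the piecewise constant $\Psi_\theta$ that gives the leading term in the analysis of Deng et al. (2022), the index of a chain in equilibrium has law

$$q_{f,w}(i)=\frac{e^{f(i)-w(i)}}{\sum_je^{f(j)-w(j)}}.$$

Section 5.1 treats other interpolations. If $\|w-f\|_\infty\le\delta$, the histogram is flat within a factor $e^{2\delta}$.

Let $\Delta$ be the forward difference. We study the classes

$$\mathcal F_0=\{f\in\mathbb R^m:f(1)=0,\ \|f\|_\infty\le L\},\qquad \mathcal F_s=\{f\in\mathcal F_0:\|\Delta^sf\|_\infty\le Lm^{-s}\}$$

for integers $s\ge1$. The second describes profiles of the form $L\,F(i/m)$ with $F$ smooth, the usual scaling for a system of size $L$.

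Logarithms are natural, $\log_+=\max(\log,0)$ and $[n]=\{1,\dots,n\}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s$.

## 3 Shared-weight schemes

### 3.1 Rounds of interaction

We keep the communication pattern of ICSGLD and idealize the rest.

> **Algorithm 1: a shared-weight scheme.** Repeat for $t$ rounds, then output an estimate $\widehat f$.
>
> **[1.] (Broadcast)** The central node chooses $w\in\mathbb R^m$ by any randomized rule based on all earlier reports.
>
> **[2.] (Report)** The chains return $P$ independent draws from $q_{f,w}$.

Let $T_s(P,\delta)$ be the least $t$ for which some scheme has $\|\widehat f-f\|_\infty\le\delta$ with probability at least $2/3$, for every $f\in\mathcal F_s$.

Recursion (1) with exact draws is such a scheme, for any $\zeta$ and any step sizes. If the weights are frozen for $k$ draws between synchronizations, the model applies with $kP$ in place of $P$.

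One chain can imitate $P$ chains in $P$ times as many rounds, so $T_s(1,\delta)\le P\,T_s(P,\delta)$. Deng et al. (2022) obtain a further variance factor $P^{1-\alpha}$ at equal cost when $\omega_k\asymp k^{-\alpha}$. In our model that factor reflects the step size given to the single chain. We ask how much of the factor $P$ itself can be realized.

### 3.2 Related works

Song et al. (2014) prove asymptotic variance comparisons for population stochastic approximation. The parallel multicanonical method (Zierenberg et al., 2013; Gross et al., 2018) re-equilibrates its walkers after each update and is the practical method closest to Algorithm 1. Its saturation was observed numerically, and we know of no earlier lower bound that applies to every update rule.

Exact-sample models are standard in partition function estimation. Harris & Kolmogorov (2020) nearly determine the sample complexity of estimating a density of states. Harris et al. (2026) and Guo et al. (2026) study adaptivity for partition ratios. In these works the tilts are linear in the energy, and a round may use many temperatures. Our tilts are arbitrary, and a round uses only one.

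The closest mathematical result concerns preference elicitation. Zhang & Conitzer (2020) determine, to leading order, the number of price queries needed to learn a unit-demand valuation. This is the noiseless single-report version of our problem, in which a query returns $\arg\max(f-w)$. The leading term $m\log L/\log m$ for one chain is the counterpart of their result, and Lemma 6 is a noise-tolerant relative of their biased binary search. The dependence on $P$ and the rates for smooth profiles are the contribution here.

Several tools are borrowed. Nested instances that are uncovered one level per round go back to Nemirovski (1994). Lemma 7 combines the epochs of Agrawal et al. (2019) with the up-and-down method of Dixon & Mood (1948). Lemma 5 is a standard testing argument.

## 4 Complexity properties

### 4.1 What one round can reveal

A round carries up to $m\log(P+1)$ nats, so counting information gives weak bounds when $P$ is large. We use a different constraint: the reports almost surely miss, up to a small error probability, every bin where $f-w$ is more than $O(\log(mP))$ below its maximum.

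**Lemma 1 (Ladders, informal version of Lemma 3).** *Suppose the profile contains $n$ independent ladders of $\ell$ levels, each level outweighing the previous one by a factor $Pn^2$. Finding the height of every ladder takes $\Omega(\min(n,\ell))$ rounds.*

In the proof, a round exposes one ladder completely and tests one further level of each of the others.

**Lemma 2 (Compression, informal version of Lemma 4).** *On a lattice of profiles with spacing $\log(6tPm)$, a run of $t$ rounds can be simulated from a message with $m^t(t+1)^m$ possible values.*

Apart from the factor $(t+1)^m$, this is the number of transcripts of a single chain. The number of chains affects only the lattice spacing.

### 4.2 Arbitrary profiles

**Theorem 1.** *Let $L\ge3$, $P\ge1$ and $0<\delta\le1$. Put*

$$K=\frac{L}{\log(mP)},\qquad B=\begin{cases}K,&K\le m,\\ m\log K/\log m,&K\ge m.\end{cases}$$

*Then*

$$T_0(P,\delta)\gtrsim1+B+\frac{m\log m}{P\delta^2}.$$

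*The reverse inequality holds whenever $K\ge m$ or $P\ge m^2$.*

The last term is the variance reduction seen by the central limit theorem. The term $B$ is the cost of locating the equilibrium, and it depends on $P$ only through $\log P$.

**Corollary 1 (Optimal speed-up).** *If $K\ge\max(m,\sqrt L)$, then*

$$\frac{T_0(1,\delta)}{T_0(P,\delta)}\asymp\min\Big\{P,\ 1+\frac{(\log m)^2}{\delta^2\log L}\Big\}.$$

Linear speed-up is recovered as $\delta\to0$. At constant accuracy, which is enough to flatten the histogram, the gain is $O(\log m)$.

**Corollary 2 (Exact constant).** *Let $m\to\infty$ and $\log L/(\log m)^2\to\infty$. For fixed $\gamma\in[0,1)$ and $P=\lceil\exp(L^\gamma)\rceil$,*

$$T_0(1,1)\sim\frac{m\log L}{\log m},\qquad\frac{T_0(1,1)}{T_0(P,1)}\longrightarrow\frac1{1-\gamma}.$$

Since $T_0$ is nonincreasing in $P$, any $P=\exp(L^{o(1)})$ gives a speed-up of $1+o(1)$ in this regime.

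### 4.3 Smooth profiles allow a quadratic gain

A profile in $\mathcal F_s$ is determined within $O(\log P)$ by its values at $N\approx(L/\log P)^{1/s}$ points. Extending the known energy range by one point per round would take $N$ rounds. It is faster to locate $\sqrt N$ scattered points first and then extend from all of them at once. Lemma 1, applied to $\sqrt N$ ladders of $\sqrt N$ nested bumps, shows that this is optimal.

**Theorem 2.** *For each $s\ge1$ there is $C_s$ with the following property. Let $L\ge C_s$ and $m\ge C_sL^{1/s}$. For every $P\ge1$,*

$$T_s(P,1)\gtrsim1+\Big(\frac L{\log(LP)}\Big)^{1/(2s)}+\frac{L^{1/s}\log L}P.$$

*The reverse inequality holds if $P\le L^{1/(2s)}$ or $P\ge C_sL^{2/s}$. For all other $P$ it holds up to a factor $(\log L)^{3/2}$.*

In particular, $P=\lfloor L^\beta\rfloor$ chains need $L^{\max\{1/s-\beta,\,1/(2s)\}+o(1)}$ rounds, for each fixed $\beta\ge0$.

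## 5 Examples

### 5.1 Smooth energies and general weight functions

**Proposition 1.** *Fix the partition, $\tau$ and $\varepsilon\in(0,1/2]$. For each $f\in\mathcal F_0$ there is an energy $U_f\in C^\infty(\mathbb R^2)$ such that:*

1. *outside a ball, $U_f(x)=c\|x\|^2+c'$ for some $c>0$ and $c'$;*
2. *the profile of $U_f$ is within $3\varepsilon$ of $f$;*
3. *for every positive function $\Psi$ making $e^{-U_f/\tau}/\Psi(U_f)$ integrable, the energy of a draw from this density can be simulated, without knowing $f$, from one draw of $q_{f,w}$, where $w$ is determined by $\Psi$.*

These energies are dissipative and have Lipschitz gradients, with constants depending on $f$. The lower bounds for accuracy $\delta$ therefore apply, at any accuracy below $\delta$, to schemes that broadcast an arbitrary $\Psi$ and receive exact energies. This covers the log-linear interpolation of ICSGLD and adaptive repartitioning.

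### 5.2 Log-concave energy distributions

The hard profiles need not have a phase transition. Adding a known vector $f_0$ does not change the problem, because $q_{f+f_0,w}=q_{f,w-f_0}$. Apply Theorem 2 with $L/2$ in place of $L$.

- For $s=1$, adding $f_0(i)=-L(i-1)/(2m)$ gives nonincreasing profiles in $\mathcal F_1$.
- For $s=2$, adding $f_0(i)=-L(i-1)^2/(4m^2)$ gives concave profiles in $\mathcal F_2$.

Thus even smooth log-concave bin masses require $\Omega((L/\log(LP))^{1/4})$ rounds.

### 5.3 Private weights

**Proposition 2.** *Let $L\ge3$. If each chain may use its own $w$, then $O(mL\log(mL))$ chains reach accuracy $1$ on $\mathcal F_0$ in one round.*

The scheme is a form of umbrella sampling (Torrie & Valleau, 1977). With shared weights, Theorem 1 shows that one round requires $mP\ge e^{\Omega(L)}$.

## 6 Conclusion

Sharing weights divides the cost of refining them by $P$, but the cost of first locating them soon saturates. For smooth profiles the overall gain is at most quadratic up to logarithms. For arbitrary profiles with a very wide range it is $1+o(1)$ unless $\log P$ is a power of $L$.

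The theorems assume equilibrium samples and a central node that sees only energies. They do not cover schemes that exploit gradients, the transient motion of the chains, or locally updated copies of $\theta$. Within the model, we have not matched the lower bound of Theorem 1 when both $K<m$ and $P<m^2$. Theorem 2 has a logarithmic gap for intermediate $P$.

---

# Supplementary material

Section A fixes conventions. Section B proves the lower bounds. Section C proves the upper bounds and the corollaries. Section D verifies the examples.

## A Preliminaries

**Identification.** A scheme *identifies* a finite family of profiles if it outputs the true member with probability at least $2/3$. If the members are more than $2\delta$ apart in $\|\cdot\|_\infty$, any scheme of accuracy $\delta$ identifies the family after rounding.

**Coupling.** Suppose that, given $f$ and the past, the $P$ reports of each round are drawn independently from a law within total variation $\varepsilon$ of $q_{f,w}$. Coupling the draws one at a time shows that the law of the output changes by at most $tP\varepsilon$.

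**Switching bins off.** Since $\|f\|_\infty\le L$, a bin can be given so large a value of $w$ that it is reported with arbitrarily small probability. We treat such bins as absent, at a total cost of $1/100$ in success probability. Bin 1 is always on.

**Brackets.** Let $I$ be a set of $d\ge2$ bins containing bin 1. *Brackets of width $R$* on $I$ are known numbers $b_j$ with $b_j-R\le f(j)\le b_j$ for $j\in I\setminus\{1\}$. Initially we have brackets of width $2L$.

## B Lower bounds

### B.1 Ladders

**Lemma 3 (Ladders, formal version of Lemma 1).** *Let $\nu_0\in\mathbb R_+^m$. For $j\in[n]$ and $k\in[\ell]$, let $\nu_{j,k}\in\mathbb R_+^m$ be nonzero. Suppose that $\nu_{j,k}\le\eta\,\nu_{j,k+1}$ coordinatewise for $k<\ell$, where $\eta\le1/(Pn^2)$. Consider profiles given by*

$$e^{f_\kappa}=\nu_0+\sum_{j=1}^n\nu_{j,\kappa_j},\qquad\kappa\in[\ell]^n.$$

*If a scheme with $t\ge1$ rounds identifies $\kappa$, then $t\ge\min(n,\ell)/36$.*

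**Proof.** Draw $\kappa$ uniformly. We simulate the reports by asking questions about $\kappa$. Each ladder is *hidden* or *exposed*. Initially all are hidden, with ceilings $b_j=\ell$. To *test* a hidden ladder is to ask whether $\kappa_j=b_j$. A positive answer exposes it, and a negative answer lowers $b_j$ by one.

Given the broadcast $w$, put $a_{j,k}=\sum_i\nu_{j,k}(i)e^{-w(i)}>0$, so that $a_{j,k}\le\eta a_{j,k+1}$. The simulator takes three steps, skipping the first two if no ladder is hidden.

(a) It repeatedly tests the hidden ladder with the largest current value of $a_{j,b_j}$, until one is exposed. Let $M$ be the value at which this happens.

(b) It tests each remaining hidden ladder once.

(c) It draws the reports from the law proportional to $\big(\nu_0+\sum_{j\text{ exposed}}\nu_{j,\kappa_j}\big)e^{-w}$.

After (a), every hidden ladder has $a_{j,b_j}\le M$. After (b), every hidden ladder therefore has $a_{j,\kappa_j}\le\eta M$. The vector in (c) has mass at least $M$, so its normalization is within $n\eta$ of $q_{f_\kappa,w}$ in total variation. By coupling, the simulated run identifies $\kappa$ with probability at least $2/3-tPn\eta\ge2/3-t/n$.

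Every test and every simulated report is determined by earlier answers and independent randomness. Given the history, the hidden $\kappa_j$ are thus independent and uniform on $[b_j]$.

Let $Y$ count the ladders that end up exposed and have $\kappa_j>\ell/2$. Step (a) contributes at most $t$ in total. There are at most $nt$ tests of type (b). Such a test can contribute only if $b_j>\ell/2$, and it then does so with conditional probability $1/b_j<2/\ell$. Hence $\mathbb EY\le t+2nt/\ell$.

A ladder that ends up hidden with $\kappa_j>\ell/2$ has $b_j>\ell/2$. Given any final history with $j$ hidden and $b_j>\ell/2$, the guess $\widehat\kappa_j$ is correct with probability at most $2/\ell$. Since $\mathbb P(\kappa_j\le\ell/2)\le1/2$,

$$\frac23-\frac tn\le\frac1n\sum_j\mathbb P(\widehat\kappa_j=\kappa_j)\le\frac12+\frac tn+\frac{2t}\ell+\frac2\ell.$$

This gives $\min(n,\ell)\le24t+12\le36t$. ∎

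### B.2 Compression

**Lemma 4 (Compression, formal version of Lemma 2).** *If a scheme with $t\ge1$ rounds has accuracy $1$ on $\mathcal F_0$, then*

$$t\log m\ge(m-1)\log\frac K{32t^3}.$$

**Proof.** Put $\rho=\log(6tPm)>2$. Draw $f(2),\dots,f(m)$ independently and uniformly from $\rho\mathbb Z\cap[0,L]$. There are at least $(L/\rho)^{m-1}$ such profiles, and the scheme identifies them.

The simulator maintains a partition of $[m]$ into clusters, starting from singletons. Each cluster is labelled by one of its bins. Given $w$, let $v=f-w$. Let $i_*$ maximize $v$, and let $i_C$ maximize $v$ within the cluster $C$, with ties broken by index.

Each cluster $C\not\ni i_*$ with $v(i_C)>v(i_*)-\rho$ is merged into the cluster of $i_*$, and the label of $C$ is retired. The reports are drawn from $q_{f,w}$ conditioned on the merged cluster. The excluded bins have total probability at most $me^{-\rho}$. The simulated run therefore succeeds with probability at least $2/3-tPme^{-\rho}=1/2$.

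Fix the randomness of the scheme and the uniform variables used to generate the reports. Consider the message that lists $i_*$ for each round and gives, for each label, the round in which it is retired, if any. There are at most $m^t(t+1)^m$ messages.

We claim that the message determines the reports, the clusters, and all differences of $f$ within clusters. Suppose this holds before some round. Then $w$ and every $i_C$ are determined. The message gives $i_*$ and the clusters to be merged. For each of these clusters,

$$f(i_C)-f(i_*)\in\big(w(i_C)-w(i_*)-\rho,\ w(i_C)-w(i_*)\big].$$

This interval contains exactly one multiple of $\rho$. So all differences within the merged cluster are determined, and with them the conditional law and the new reports. The claim follows by induction.

For each value of the fixed randomness there are thus at most $m^t(t+1)^m$ possible outputs. Averaging gives

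$$(L/\rho)^{m-1}\le2m^t(t+1)^m\le m^t(8t^2)^{m-1}.$$

Finally, $\rho\le(1+\log_2(6t))\log(mP)\le4t\log(mP)$, so $L/\rho\ge K/(4t)$. ∎

### B.3 The sampling cost

**Lemma 5.** *Let $0<\delta\le1$. Let $g_1,\dots,g_n\in\mathbb R_+^m$ have disjoint supports, with $g_j(1)=0$ and $\|g_j\|_\infty=3\delta$. A scheme that identifies $f_\kappa=\sum_j\kappa_jg_j$, $\kappa\in\{0,1\}^n$, satisfies $tP\gtrsim n\log(2n)/\delta^2$.*

**Proof.** Hoeffding's lemma gives $\mathrm{KL}(q_{0,w}\|q_{g_1,w})\le9\delta^2/8$ for every $w$. The output laws under $0$ and $g_1$ are at least $1/3$ apart in total variation. The chain rule and Pinsker's inequality give $tP\gtrsim\delta^{-2}$. We may therefore assume $\log n\ge16$.

Draw $\kappa$ uniformly. Generate each report as the first to ring among independent exponential clocks of rates $e^{f(i)-w(i)}$, and record the ringing time $E$ as well. Let $H_i$ count the reports of bin $i$, and let $S_i$ be the sum of $Ee^{-w(i)}$ over all draws. The likelihood is proportional to $\prod_i\exp(f(i)H_i-e^{f(i)}S_i)$. So the $\kappa_j$ are independent under the posterior, with log-odds

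$$\lambda_j=\sum_i\big[g_j(i)H_i-(e^{g_j(i)}-1)S_i\big].$$

Put $\Lambda_j=(2\kappa_j-1)\lambda_j$. Conditioning on the data gives $\mathbb Ee^{-\Lambda_j}=1$. Since $|x|\le x+2e^{-x}$, we get $\mathbb E|\lambda_j|\le\mathbb E\Lambda_j+2$.

Summing over draws gives $\mathbb E[H_i\mid\kappa]=e^{f_\kappa(i)}\mathbb E[S_i\mid\kappa]$. Write $g=g_j(i)$. The coefficient of $\mathbb E[H_i\mid\kappa]$ in $\mathbb E[\Lambda_j\mid\kappa]$ is then $e^{-g}-1+g$ or $e^g-1-g$. Both are at most $g^2e^g/2\le100\delta^2$, and both vanish outside the support of $g_j$. Hence $\bar\lambda=n^{-1}\sum_j|\lambda_j|$ satisfies

$$\mathbb E\bar\lambda\le2+100\delta^2tP/n.$$

Suppose the right side is at most $\frac14\log n$. Then $\bar\lambda\le\log n$ with probability at least $3/4$. On this event, convexity of $x\mapsto\log(1+e^{-x})$ bounds the largest posterior probability by

$$\prod_j(1+e^{-|\lambda_j|})^{-1}\le(1+1/n)^{-n}\le\tfrac12.$$

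The success probability is then at most $5/8$, a contradiction. Thus $100\delta^2tP/n>\frac14\log n-2\ge\frac18\log n$. ∎

### B.4 Proof of the lower bound in Theorem 1

Write $T=T_0(P,\delta)$, and let $\mathbf e_i$ be the coordinate vectors. Lemma 5 with $n=m-1$ and $g_j=3\delta\mathbf e_{j+1}$ gives $T\gtrsim m\log m/(P\delta^2)$. In particular, $T\ge1$.

If $K\ge3$, put $\rho=3\log(mP)>2$ and apply Lemma 3 with

$$n=m-1,\quad\ell=\lfloor K/3\rfloor,\quad\nu_0=\mathbf e_1,\quad\nu_{j,k}=e^{\rho k}\mathbf e_{j+1},\quad\eta=e^{-\rho}.$$

These profiles lie in $\mathcal F_0$ and are at least $\rho$ apart. Together with $T\ge1$, this gives $T\gtrsim\min(m,K)$ for all $K$. Hence $T\gtrsim B$ when $K\le m^{100}$.

Now let $x=\log K/\log m\ge1$. If $T\le mx$, then $\log(32T^3)\le(8+5\log x)\log m$, and Lemma 4 gives

$$T\ge(m-1)(x-8-5\log x).\tag{2}$$

If $T>mx$, then (2) is trivial. For $x\ge100$, the right side is at least $mx/4=B/4$. ∎

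### B.5 Proof of the lower bound in Theorem 2

**Nested bumps.** Let $\psi_0=0$ and, for $k\ge1$,

$$\psi_k(x)=(k-x^2/k)_+^s=k^s\psi_1(x/k).$$

The derivative $\psi_k^{(s-1)}$ is Lipschitz, with a constant $D_s\ge1$ independent of $k$. For $|x|\le k$ we have $k+1-x^2/(k+1)\ge1+(k-x^2/k)$. Since $(1+y)^s\ge1+y^s$ for $y\ge0$,

$$\psi_{k+1}\ge\psi_k+1\quad\text{on }[-k,k].\tag{3}$$

Take integers $n,\ell\ge1$ and $\rho\ge1$ with

$$\rho D_s(8n\ell)^s\le L.\tag{4}$$

Then $8n\ell\le L^{1/s}\le m$, so $h=\lfloor(m-1)/(2n\ell)\rfloor\ge m/(8n\ell)$. Put $c_j=1+(2j-1)\ell h$ and

$$f_\kappa(i)=\rho\sum_{j=1}^n\psi_{\kappa_j}\Big(\frac{i-c_j}h\Big),\qquad\kappa\in\{0,\dots,\ell\}^n.$$

As functions of a real variable, the summands are nonzero on disjoint open subintervals of $(1,m)$. Thus $f_\kappa(1)=0$ and $\|f_\kappa\|_\infty\le\rho\ell^s\le L$. An $s$-th difference is an average of the $s$-th derivative, so (4) gives $\|\Delta^sf_\kappa\|_\infty\le\rho D_sh^{-s}\le Lm^{-s}$. Hence $f_\kappa\in\mathcal F_s$. Since $f_\kappa(c_j)=\rho\kappa_j^s$, distinct profiles are at least $\rho$ apart.

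**The first and last terms.** Take $\ell=1$, $\rho=3$, and the largest $n$ allowed by (4). Then $n\asymp L^{1/s}$, and Lemma 5 gives $P\,T_s(P,1)\gtrsim L^{1/s}\log L$. In particular, $T_s(P,1)\ge1$.

**The middle term.** Take $\rho=\log(LP)>2$ and

$$n=\ell=\Big\lfloor\Big(\frac L{8^sD_s\rho}\Big)^{1/(2s)}\Big\rfloor.$$

If this is zero, the middle term is $O(1)$ and we are done. Otherwise (4) holds. Put

$$\nu_0(i)=1,\qquad\nu_{j,k}(i)=\exp\Big(\rho\,\psi_k\Big(\frac{i-c_j}h\Big)\Big)-1.$$

Disjointness gives $e^{f_\kappa}=\nu_0+\sum_j\nu_{j,\kappa_j}$ for $\kappa\in[\ell]^n$, and $\nu_{j,k}(c_j)>0$. Wherever $\nu_{j,k}>0$, inequality (3) gives

$$\nu_{j,k+1}\ge e^\rho(\nu_{j,k}+1)-1\ge e^\rho\nu_{j,k}.$$

Since $n^2\le L$, Lemma 3 applies with $\eta=1/(LP)$. It yields $T_s(P,1)\ge n/36$. ∎

## C Upper bounds

### C.1 Four subroutines

Each subroutine acts on a set $I$ of $d\ge2$ bins containing bin 1. All other bins are switched off. Throughout, $0<\beta\le1/2$.

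**Lemma 6 (Sweep).** *Let $g\ge10\log d$. One chain can turn brackets of width $R$ into brackets of width $3g$, with probability at least $31/32$, in at most*

$$c_d\,d\Big(1+\frac{\log_+(R/g)}{\log d}\Big)$$

*rounds. Here $c_d$ is bounded and tends to $1$ as $d\to\infty$.*

**Proof.** Let $a=\max(6,\lceil d/\log d\rceil)\le3d$. We first describe a pass that reduces the width from $ah$ to $3h$. Put $y_j=f(j)-b_j\in[-ah,0]$.

Start at level $k=1$ with all $j\ne1$ active. Broadcast $w(1)=kh$, and $w(j)=b_j$ for active $j$. If bin 1 is reported, increase $k$ by one. If $j\ne1$ is reported, set $k_j=k$ and switch $j$ off. Stop when no bin is active or $k=a$, and set $k_j=a$ for the bins still active. This takes at most $a+d$ rounds.

In each round, except with probability $de^{-h}$, the reported bin is within $h$ of the maximum of $f-w$. Suppose this holds throughout. If $k_j<a$, then $j$ was reported at level $k_j$, so $y_j\ge-(k_j+1)h$. If $k_j>1$, then bin 1 was reported at level $k_j-1$ while $j$ was active, so $y_j\le-(k_j-2)h$. Each inequality is trivial in its excluded case. This gives brackets of width $3h$.

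Let $S=\lceil\log_+(R/(3g))/\log(a/3)\rceil$. Run passes with $h=g(a/3)^i$ for $i=S-1,\dots,0$. They take the width from $3g(a/3)^S\ge R$ to $3g$. The failure probability is at most

$$4d^2\sum_{i\ge0}e^{-2^ig}\le8d^2e^{-g}\le1/32.$$

The bound on rounds holds with $c_d=(1+a/d)\max\{1,\log d/\log(a/3)\}$. ∎

**Lemma 7 (Walk).** *Brackets of width $R$ can be turned into estimates of accuracy $10$, with probability at least $1-\beta$. The expected number of rounds is $O\big((R+\log(d/\beta))(1+d/P)\big)$.*

**Proof.** Keep $w(1)=0$ and start from $w(j)=b_j$. In an *epoch*, hold $w$ fixed and read reports in order until bin 1 appears, discarding the rest of that round. Then, for each $j\ne1$, raise $w(j)$ by one if $j$ appeared and lower it by one otherwise. Run $n=\lceil10R+200\log(d/\beta)\rceil$ epochs. For each $j$, output a median of the $n$ values of $w(j)$ used.

Fix $j$ and let $z=f(j)-w(j)$. Bin $j$ precedes bin 1 with probability $e^z/(1+e^z)$, whatever the other weights are. The next value $z'$ equals $z-1$ with this probability and $z+1$ otherwise.

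*Cost.* We have $\mathbb E[e^{z'}\mid z]\le e^{z-1}+e$, and initially $z\le0$. By induction, $\mathbb Ee^z\le5$ in every epoch. Given $w$, an epoch has mean length $1+\sum_{j\ne1}e^{f(j)-w(j)}$. It therefore uses at most $1+5d/P$ rounds in expectation.

*Accuracy.* Let $\Phi(z)=\sqrt{z^2+100}$. Then $|\Phi'|\le1$ and $\Phi''\le1/10$, so

$$\mathbb E[\Phi(z')-\Phi(z)\mid z]\le-\Phi'(z)\tanh(z/2)+1/20.$$

The product $\Phi'(z)\tanh(z/2)$ is nonnegative, and it is at least $0.7$ when $|z|\ge10$.

Suppose that $|z|\ge10$ in at least half the epochs. The conditional drifts then sum to at most $-0.3n$. The total change in $\Phi$ is at least $-R\ge-0.1n$. So the martingale part is at least $0.2n$. Its increments are bounded by 2, and Azuma's inequality bounds the probability of this by $e^{-n/200}\le\beta/d$.

Otherwise the median is within 10 of $f(j)$. A union bound over $j$ finishes the proof. ∎

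**Lemma 8 (Peeling).** *There is an absolute constant $P_0$ with the following property. If $P\ge\max(d^2,P_0)$, brackets of width $R$ can be turned into estimates of accuracy $1$ in at most $1+8R/\log P$ rounds. Each round fails with probability at most $P^{-2}$.*

**Proof.** Put $Q=P^{1/4}$, and start with all $j\ne1$ active. Broadcast $w(1)=0$, and $w(j)=b_j$ for active $j$. Let $H_j$ be the counts in this round and $\mu_j$ their means. Since $f(j)\le b_j$, we have $\mu_1\ge P/d\ge Q^2$. By Bernstein's inequality,

$$|H_j-\mu_j|\le\tfrac15\max(\mu_j,Q)\quad\text{for all }j,$$

except with probability $2de^{-Q/54}$. This is at most $P^{-2}$ when $P_0$ is large. Assume the inequalities hold.

If $H_j\ge2Q$, then $\mu_j\ge Q$. Hence $b_j+\log(H_j/H_1)$ is within $\log(3/2)$ of $f(j)$. Output this value and switch $j$ off.

If $H_j<2Q$, then $\mu_j\le2.5Q$. Hence $e^{f(j)-b_j}=\mu_j/\mu_1\le2.5/Q\le P^{-1/8}$. Lower $b_j$ by $(\log P)/8$, which preserves $f(j)\le b_j$.

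The second case can occur at most $8R/\log P$ times for each bin. ∎

**Lemma 9 (Counting).** *Estimates of accuracy $10$ can be improved to accuracy $\delta\le1$, with probability at least $1-\beta$, in $O(1+d\log(d/\beta)/(P\delta^2))$ rounds.*

**Proof.** Use the estimates as $w$, with $w(1)=0$. Every bin of $I$ has probability at least $e^{-20}/d$. By Chernoff's bound, $O(d\log(d/\beta)/\delta^2)$ draws put all counts $H_j$ within a factor $e^{\delta/2}$ of their means, with probability at least $1-\beta$. Output $w(j)+\log(H_j/H_1)$. ∎

Only Lemma 7 uses a random number of rounds. When subroutines are combined, we abort the scheme once the calls to Lemma 7 have used 20 times the sum of their expected-cost bounds. By Markov's inequality, an abort precedes the first subroutine failure with probability at most $1/20$. In each scheme below, all failure probabilities sum to less than $1/3$ once $P_0$ and $C_s$ are large.

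### C.2 Proof of the upper bound in Theorem 1

Take $I=[m]$, $g=10\log(mP)$ and $\beta=1/100$. Since $2L/g\le K$, Lemma 6 gives brackets of width $3g$ in at most

$$c_m\,m\,(1+\log_+K/\log m)\tag{5}$$

rounds. For $K\ge m$, this equals $c_m(m+B)\le2c_mB$.

*Case 1: $P\ge\max(m^2,P_0)$.* Here $\log(mP)\le\frac32\log P$. If $K<m$, apply Lemma 8 directly to the initial brackets. It takes at most $1+24K\le25\sqrt P$ rounds and fails with probability at most $25P^{-3/2}$. If $K\ge m$, apply Lemma 6 first, after which Lemma 8 takes $O(1)$ rounds. In both cases, finish with Lemma 9.

*Case 2: $P<\max(m^2,P_0)$.* Here $g=O(\log m)$. Apply Lemmas 6, 7 and 9 in turn. The cost is (5) plus

$$O\big(\log m+m\log m/(P\delta^2)\big).$$

If $K\ge m$, this has the required order. Otherwise the hypothesis gives $m^2\le P<P_0$. Then $m$ and $K$ are bounded, and the cost is $O(1+1/(P\delta^2))$. ∎

### C.3 Proof of Corollaries 1 and 2

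For Corollary 1, put $A=m\log L/\log m$ and $S=m\log m/\delta^2$. Theorem 1 gives $T_0(P,\delta)\asymp A+S/P$ and $T_0(1,\delta)\asymp A+S$. The ratio $(A+S)/(A+S/P)$ is within a factor 2 of $\min\{P,1+S/A\}$.

For Corollary 2, we have $\log K\sim\log L$ for one chain and $\log K\sim(1-\gamma)\log L$ for $P$ chains. In both cases $x=\log K/\log m$ satisfies $x/\log m\to\infty$. Inequality (2) gives $T_0\ge(1-o(1))mx$. Section C.2 gives $T_0\le c_mmx+O(m\log m)=(1+o(1))mx$. ∎

### C.4 Proof of the upper bound in Theorem 2

For an integer $N$ with $s\le N\le m$, let $h=\lfloor m/N\rfloor$ and $G_N=\{1,1+h,\dots\}\cap[m]$. This grid has between $N$ and $2N$ points. Put $A_s=2s^{2s}$.

**Lemma 10 (Prediction).** *Let $f\in\mathcal F_s$ be known within $\delta$ at consecutive points $x_1<\dots<x_s$ of $G_N$. The interpolating polynomial of degree less than $s$ predicts $f(i)$ within $A_s(\delta+L/N^s)$, for every $i\in[m]$ with $x_1\le i\le x_1+sh$.*

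**Proof.** By Newton's forward formula at $x_1$, on this range $f$ differs from a polynomial of degree less than $s$ by at most $\binom{sh}sLm^{-s}\le s^sL/N^s$. Each of the $s$ Lagrange coefficients at $i$ has modulus at most $s^{s-1}$. The error is therefore at most $s^s\delta+(1+s^s)s^sL/N^s$. ∎

Every bin lies in such a range, and so does the grid point following $x_s$.

**The scheme.** Let $r\ge1$ be a parameter, and put

$$N=\max\{s,\lceil(L/r)^{1/s}\rceil\},\qquad N'=\lceil(2A_sL)^{1/s}\rceil.$$

Then $N\le N'\le m$ when $C_s$ is large. Cut $G_N$ into consecutive segments of $\lceil\sqrt N\rceil$ points, the last possibly shorter. The *seeds* are the first $s$ points of each segment, or all its points if it has fewer. They include bin 1, and their number $d$ satisfies $\sqrt N/2\le d\le s(2\sqrt N+1)$.

Bin 1 is added to every set that we refine. A set containing only bin 1 needs no work.

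1. *Locate the seeds.* Apply Lemma 6 with $g=\max(r,10\log d)$. Since $2L/g\le2N^s\le2(2d)^{2s}$, this takes $O(\sqrt N)$ rounds. It leaves brackets of width $O(r+\log L)$. Refine them to accuracy 1.
2. *Grow.* In every unfinished segment, predict the next point from the preceding $s$. By Lemma 10 the error is at most $A_s(1+r)$. Refine all these points together to accuracy 1. After at most $\lceil\sqrt N\rceil$ repetitions, all of $G_N$ is known within 1.
3. *Fill in.* Predict $f$ on $G_{N'}$ within $A_s(1+r)$, and refine to accuracy $1/(2A_s)$. Lemma 10 then gives accuracy 1 on all of $[m]$.

There are at most $\sqrt N+3$ refinements, each starting from width $O(r+\log L)$. The last involves at most $2N'$ bins. The others involve $O(\sqrt N)$ bins, all in $G_N$.

**Many chains.** Suppose $P\ge C_sL^{2/s}$, and take $r=\log P$. For large $C_s$ we have $P\ge\max((2N')^2,P_0)$ and $\log L\lesssim r$. Each refinement takes $O(1)$ rounds by Lemma 8, followed in step 3 by Lemma 9 with $\beta=1/100$. The calls to Lemma 8 fail with total probability $O(\sqrt N/P^2)$. Since $\log P\asymp\log(LP)$,

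$$T_s(P,1)\lesssim\sqrt N\lesssim1+(L/\log(LP))^{1/(2s)}.$$

**Any number of chains.** Take $r=1$, and refine by Lemmas 7 and 9 with $\beta=1/(100(\sqrt N+3))$. Refining $d'$ bins costs $O((1+d'/P)\log L)$ rounds. Summing gives

$$T_s(P,1)\lesssim L^{1/(2s)}\log L+\frac{L^{1/s}\log L}P.$$

For $P\le L^{1/(2s)}$, the second term dominates and matches the lower bound. For $P<C_sL^{2/s}$, the first term exceeds $(L/\log(LP))^{1/(2s)}$ by a factor $O((\log L)^{1+1/(2s)})$, which is $O((\log L)^{3/2})$. ∎

## D More on the examples

### D.1 Proof of Proposition 1

For $i\ge2$, fix a smooth probability density $\varphi_i$ with compact support in $(u_{i-1},u_i)$. Let $\varphi_1(u)=\tau^{-1}e^{-(u-u_*)/\tau}1_{u\ge u_*}$, where $u_*<u_1$ is so small that $\int_{u_1}^\infty\varphi_1\le\varepsilon e^{-L}$. Define

$$p_f=\sum_ie^{f(i)}\varphi_i,\qquad V_f(u)=\int_{u_*}^ue^{y/\tau}p_f(y)\,dy,\qquad U_f(x)=V_f^{-1}(\|x\|^2).$$

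The map $V_f:[u_*,\infty)\to[0,\infty)$ is a smooth bijection with positive derivative. It is affine near $u_*$ and for large $u$. This proves that $U_f$ is smooth and gives property 1.

The area of $\{U_f\le u\}$ is proportional to $V_f(u)$. Under the Gibbs measure, the energy therefore has density proportional to $p_f$. The $p_f$-mass of bin 1 lies in $[1-\varepsilon,1]$, and that of bin $i\ge2$ lies in $[e^{f(i)},(1+\varepsilon)e^{f(i)}]$. Since $\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$, property 2 follows.

Given $\Psi$, define $w$ by $e^{-w(i)}=\int\varphi_i/\Psi\in(0,\infty)$. The tilted energy density equals

$$\sum_iq_{f,w}(i)\,\frac{e^{w(i)}\varphi_i}{\Psi}.$$

The components of this mixture are probability densities that do not depend on $f$. Drawing $i$ from $q_{f,w}$ and then sampling the $i$-th component proves property 3. ∎

### D.2 Proof of Proposition 2

For each $j\ge2$ and each integer $a$ with $|a|\le L+1$, assign $O(\log(mL))$ chains to the weights $w(1)=0$ and $w(j)=a$, with all other bins switched off. These chains report $j$ with probability $\sigma(f(j)-a)$, where $\sigma(z)=1/(1+e^{-z})$. By Hoeffding's inequality, all observed frequencies are within $0.01$ of these probabilities, with probability at least $0.9$.

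For each $j$, output the value of $a$ whose frequency is nearest to $1/2$. The integer nearest to $f(j)$ has $|\sigma(f(j)-a)-1/2|<0.13$. Every $a$ with $|f(j)-a|>1$ has $|\sigma(f(j)-a)-1/2|>0.23$. The output is therefore within 1 of $f(j)$. ∎
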